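# A Method with Cross-Node Prediction for Distributed Nonconvex Problems: Beyond the $\sqrt n$ Speedup in the Partial Participation Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider nonconvex optimization over $n$ nodes that use unbiased compressors with variance parameter $\omega$ and participate with probability $p$. The DASHA-PP method of Tyurin and Richtárik needs $O\big(\frac{\Delta}{\varepsilon}\big[L+\frac{\omega+1}{p}\cdot\frac{\widehat L}{\sqrt n}\big]\big)$ rounds. Under the same assumptions, we replace $\widehat L/\sqrt n$ by $\Gamma/n$, where $\Gamma\le\sqrt n\,\widehat L$ is a factorization constant of the local functions. The price is a squared logarithm of the gain and a term of order $\varepsilon^{-2/3}$, and the new bound is never worse than the old one. The constant $\Gamma$ stays bounded as $n$ grows if the local data distributions have bounded $\chi^2$-divergence from their average, even when the local Hessians are far apart. The speedup is then linear in $n$. The method is not given the factorization and learns from compressed messages how to predict one node from the others. We prove a lower bound that matches the leading term up to the logarithm. In the finite-sum and stochastic settings, we also remove the batch size restriction of DASHA-PP.

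## 1 Introduction

In federated learning, a server hears from only some of its nodes in each round, and their messages are compressed. If a node is present with probability $p$ and its compressor has variance parameter $\omega$, the server needs about $\tau=(\omega+1)/p$ rounds to learn one vector from it. Variance-reduced methods pay much less than a factor $\tau$, because errors from different nodes cancel. DASHA-PP (Tyurin and Richtárik, 2023b) pays $\tau/\sqrt n$.

This rate is the right one for $n$ unrelated functions. In a large population, however, many nodes see the same kinds of data in different proportions. Two nodes may be very different, and yet each node may be predictable from all the others together. We show that the server can discover and use this redundancy during optimization, which reduces the overhead to as little as $\tau/n$, up to logarithms.

## 2 Optimization Problem

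We solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where only node $i$ has access to $f_i$. A random point $\widehat x$ is an *$\varepsilon$-solution* if $\mathrm E\|\nabla f(\widehat x)\|^2\le\varepsilon$. The three settings and all the assumptions below are those of Tyurin and Richtárik (2023b).

**1. Gradient Setting.** Node $i$ can evaluate $\nabla f_i$. The first three assumptions are in force in every setting.

**Assumption 1.** The starting point satisfies $f(x^0)-\inf f\le\Delta<\infty$.

**Assumption 2.** The function $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** Each $f_i$ is smooth. We write $L_i$ for its best constant and set $\widehat L^2:=\frac1n\sum_iL_i^2$.

We take $\varepsilon\le2L\Delta$, since otherwise $x^0$ is an $\varepsilon$-solution.

**2. Finite-Sum Setting.** Here $f_i=\frac1m\sum_{j=1}^mf_{ij}$.

**Assumption 4.** Each $f_{ij}$ is $L_{\max}$-smooth.

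**3. Stochastic Setting.** Here $f_i(x)=\mathrm E_{\xi\sim\mathcal D_i}f_i(x;\xi)$.

**Assumption 5.** The stochastic gradients are unbiased, have variance at most $\sigma^2$, where $\sigma>0$, and satisfy $\mathrm E\|\nabla f_i(x;\xi)-\nabla f_i(y;\xi)\|^2\le L_\sigma^2\|x-y\|^2$.

A participating node may process $B$ samples per round, at two points each. We treat the settings together through two numbers $L_\sigma$ and $N$:

- In the gradient setting, $L_\sigma=N=0$ and $B=1$.
- In the finite-sum setting, $L_\sigma=L_{\max}$, $N=nm$ and $B\le m$.
- In the stochastic setting, $N=\sigma^2/\varepsilon$.

We put $\mathcal L^2:=\widehat L^2+L_\sigma^2/B$.

### 2.1 Unbiased Compressors

**Assumption 6.** The compressors $\mathcal C_1,\dots,\mathcal C_n$ are independent, and $\mathrm E\,\mathcal C_i(x)=x$ and $\mathrm E\|\mathcal C_i(x)-x\|^2\le\omega\|x\|^2$ for all $x$.

For example, Rand$K$ keeps $K$ random coordinates and rescales them by $d/K$. It has $\omega+1=d/K$.

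### 2.2 Partial Participation

**Assumption 7.** In each round, every node participates with probability $p>0$, and every pair of distinct nodes with probability $p_{\rm aa}\le p^2$. Different rounds are independent.

Participation, data samples and compressor calls use independent randomness. Throughout, $\tau:=(\omega+1)/p\ge1$.

### 2.3 The Factorization Constant

For a matrix, $\|\cdot\|$ is the Frobenius norm, and a bar denotes the average of its rows. Let $G(x,y)\in\mathbb R^{n\times d}$ have rows $\nabla f_i(x)-\nabla f_i(y)$.

**Definition 1.** A pair $(k,\Gamma)$ is *admissible* if there is a matrix $A\in\mathbb R^{n\times k}$, with rows of norm at most $1$, such that
$$\min_{H\in\mathbb R^{k\times d}}\big\{\|H\|+\|G(x,y)-AH\|\big\}\le\Gamma\|x-y\|\qquad\text{for all }x,y.$$

This is a variant of the factorization norm $\gamma_2$ (see Linial et al., 2007). By part (a) below, it imposes no new assumption.

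**Proposition 1.**

(a) *Any problem.* The pair $(0,\sqrt n\,\widehat L)$ is admissible. Every admissible pair has $\Gamma\ge\widehat L$.

(b) *Hessian variance.* If $\frac1n\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le L_\pm^2\|x-y\|^2$ for all $x,y$, then $(1,\,L+\sqrt nL_\pm)$ is admissible.

(c) *Mixtures.* Let $F_1,\dots,F_k$ be $L_c$-smooth. If each $f_i$ is a convex combination of them plus a $\delta$-smooth function, then $(k,\,\sqrt kL_c+\sqrt n\,\delta)$ is admissible.

(d) *Overlapping data.* Let $\nabla f_i(x)=\mathrm E_{\xi\sim\mathcal D_i}\nabla\varphi(x;\xi)$ for a common loss $\varphi$. Put
$$\mu:=\frac1n\sum_i\mathcal D_i,\qquad\kappa:=1+\max_i\chi^2(\mathcal D_i\,\|\,\mu).$$
Then $\kappa\le n$. If $\mathrm E_\mu\|\nabla\varphi(x;\xi)-\nabla\varphi(y;\xi)\|^2\le L_\mu^2\|x-y\|^2$ for all $x,y$, then $(n,\sqrt\kappa L_\mu)$ is admissible.

Part (c) with $\delta=0$ covers label shift with $k$ classes. In part (d), Assumption 4 or 5 already allows $L_\mu=L_\sigma$, and $\kappa$ depends only on the data distributions.

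**Table 1.** The coefficient of $\Delta/\varepsilon$ in the number of rounds, in the gradient setting. In the example, half of the nodes hold $2f$ and the others hold $0$.

| Method | Coefficient | Example | Limitations |
|---|---|---|---|
| MARINA, DASHA | $L+\omega\widehat L/\sqrt n$ | $L(1+\omega/\sqrt n)$ | Stated for $p=1$ |
| MARINA with Perm$K$ | $L+\tau L_\pm/\sqrt n$ | $L(1+\tau/\sqrt n)$ | $p=1$, correlated compressors, $\tau=n\le d$ |
| DASHA-PP | $L+\tau\widehat L/\sqrt n$ | $L(1+\tau/\sqrt n)$ | None |
| CROSS-PP (new) | $(L+\tau\Gamma/n)\log^2(2n)$ | $L(1+\tau/n)\log^2(2n)$ | Additive $O(\varepsilon^{-2/3})$ term; $n\times n$ matrices on the server |
| Lower bound (Theorem 2) | $L+\tau\Gamma/n$ | $L(1+\tau/n)$ | Zero-respecting methods |

## 3 Motivation and Related Work

**1. Compression and partial participation.** MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2023a) obtain the factor $\omega/\sqrt n$ by compressing gradient differences. FRECON (Zhao et al., 2021) and DASHA-PP support partial participation. DASHA-PP also reduces the variance of stochastic gradients, in the manner of SPIDER (Fang et al., 2018). It needs
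$$O\Big(\frac\Delta\varepsilon\Big[L+\frac{\tau\widehat L}{\sqrt n}\Big]\Big)\tag{1}$$
rounds in the gradient setting. In the other two settings, for $N\ge nB$, its bound is
$$O\Big(\frac\Delta\varepsilon\Big[L+\frac{\omega\mathcal L}{p\sqrt n}+\frac{L_\sigma\sqrt N}{npB}+\sqrt{1-\frac{p_{\rm aa}}p}\cdot\frac{\widehat L\sqrt N}{np\sqrt B}\Big]\Big),\tag{2}$$
plus an initialization term in the stochastic setting.

**2. Similarity of the local functions.** Szlendak et al. (2021) introduced $L_\pm$ and exploited it with correlated compressors; see also Panferov et al. (2024). Hessian similarity also helps methods with client sampling or local steps (Oko et al., 2022; Patel et al., 2022; Tovmasyan et al., 2026). These constants measure the distance from each node to the average. They are of order $L$ as soon as the population consists of two different large groups.

**3. Sharing information between functions.** Hofmann et al. (2015) and Allen-Zhu et al. (2016) share gradient information within precomputed neighborhoods or clusters in convex problems. ClusterFedVARP (Jhunjhunwala et al., 2022) uses a given clustering of clients. Gower et al. (2021) view variance reduction as estimating the whole Jacobian, as we do. Mixture models of clients appear in Marfoq et al. (2021). We are not aware of an earlier bound that improves the dependence on $n$ in (1) through an unknown structure of this kind.

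## 4 Contributions

We propose a new method, CROSS-PP.

- It replaces $\widehat L/\sqrt n$ in (1) by $\Gamma/n$ (Theorem 1). For mixtures and overlapping data, the leading term improves by a factor of up to $\sqrt n/\log^2n$. The method does not know $A$. In the gradient setting, it does not need $k$ or $\Gamma$ either (Corollary 2).
- The leading term in the gradient setting is optimal among zero-respecting methods, up to the logarithm (Theorem 2). The same theorem shows that these methods cannot improve (1) on every problem, so a finer constant is necessary.
- In the finite-sum and stochastic settings, the last term of (2) disappears on every problem. The optimal oracle complexity is then compatible with $O(1/\varepsilon)$ rounds (Corollary 3).

The method asks more of the server than DASHA-PP does. The server stores $n\times n$ and $n\times d$ matrices, reads individual messages, and sends each participating node one personal vector in addition to two points. As in the analysis of DASHA-PP, server work and downlink traffic are not charged. We have not optimized the numerical constants, and we do not know whether the $\varepsilon^{-2/3}$ term is necessary.

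## 5 Algorithm Description and Main Challenges Towards Cross-Node Prediction

Suppose that node $i$ holds row $w_i$ of a matrix $W$. The operation $\mathrm{Sketch}_s(W)$ takes $s$ rounds. In each of them, every participating node sends a fresh $\mathcal C_i(w_i)$. Row $i$ of the result is the sum of the messages of node $i$, divided by $sp$.

> **Algorithm 1: CROSS-PP**
>
> **Input:** $x^0$, $g^0$, and the parameters defined below.
>
> 1. Set $P_j=0\in\mathbb R^{n\times n}$ on middle levels $j$, and $P_j=I$ on the other levels.
> 2. For $t=1,\dots,S-1$:
>    - Set $x^t=x^{t-1}-r\,g^{t-1}/\|g^{t-1}\|$, with $0/0:=0$.
>    - Let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. We call $j$ the *level* of $t$.
>    - Let $Z$ be the output of Algorithm 2 for $(x^t,x^{t'})$, with $P=P_j$ and the parameters of level $j$.
>    - Set $g^t=g^{t'}+\bar Z$.
>    - If $j$ is a middle level, run Algorithm 2 again for $(x^t,x^{t'})$, with $u=b=0$ and $s'=2^j$. Call its output $X$, and update
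>    $$P_j\leftarrow\Pi_j\big(P_j+\eta\,(I-P_j)ZX^\top\big).$$
> 3. Output $\widehat x$, chosen uniformly among the $S/2$ iterates with the smallest $\|g^t\|$.

> **Algorithm 2: estimate $G(x,y)$**, with parameters $u,b,s,s',P$
>
> 1. *Sample.* For $u$ rounds, each participating node evaluates gradient differences between $x$ and $y$ on $B$ new samples. Each node also has one reserve batch of $B$ samples, which it evaluates at its first participation after these rounds. Row $i$ of $V$ is the average over all samples of node $i$, including the reserve batch.
> 2. *Predict.* Set $C=0$, and repeat $b$ times: $C\leftarrow P\big(C+\mathrm{Sketch}_s(V-C)\big)$.
> 3. *Correct.* Return $Z=C+\mathrm{Sketch}_{s'}(V-C)$.
>
> During a sketch, the server sends row $i$ of $C$ to node $i$ when it participates.

In the gradient setting, $V=G(x,y)$. In the finite-sum setting, a node reads its data in a fresh random order in each call and stops when the data are exhausted. The reserve batch makes $V$ well defined even for nodes that never appear. In any round, a participating node evaluates at most $2B$ gradients and sends at most one compressed vector.

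**Parameters.** Put $\Lambda_0:=L+\tau\mathcal L/\sqrt n$. The method has one tuning parameter $\Lambda\in[L,\Lambda_0]$, which plays the role of an inverse step size. Set
$$\rho=\frac{\Lambda_0}\Lambda,\quad\ell=\lceil\log_2(2\rho)\rceil,\quad r=\frac{\sqrt\varepsilon}{4\Lambda},\quad\eta=\frac1{8n\tau^2\mathcal L^2r^2},\quad\lambda_j=\frac\tau{2^j},\quad c=2^{11}.$$
Let $S$ be the least power of two with $S\ge32\Lambda\Delta/\varepsilon$, so that $S\le64\Lambda\Delta/\varepsilon$. The levels $0\le j<\log_2S$ are of three types.

| Level | Condition | $b$ | $s$ | $s'$ |
|---|---|---|---|---|
| low | $\lambda_j\ge\rho^2$ | $0$ | unused | $\lceil c\,2^j\rho/\sqrt{\lambda_j}\rceil$ |
| middle | $1\le\lambda_j<\rho^2$ | $\ell$ | $2^j$ | $c\,\ell\,2^j$ |
| high | $\lambda_j<1$ | $\ell+2\lceil\log_2(1/\lambda_j)\rceil$ | $\lceil4\tau\rceil$ | $\lceil c\tau\rceil$ |

There are at most $2\ell$ middle levels, and none if $\Lambda=\Lambda_0$. The map $\Pi_j$ is the Euclidean projection onto the convex set
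$$\mathcal P_j:=\{P:\ \|Pe_i\|^2\le1/(4\lambda_j)\text{ for all }i\},$$
where $e_i$ are the standard basis vectors. It simply clips the columns.

In the gradient setting, $u=0$. Otherwise, level $j$ uses
$$u_j=\Big\lceil\frac{cN}{npB}\min\{\alpha_j^{3/2},\alpha_j^{1/2}\}\Big\rceil+2^j\,\mathbf 1\{j\text{ is middle}\},\qquad\alpha_j:=\frac{L_\sigma2^jr}{\sqrt{N\varepsilon}}.$$

We require $\mathrm E\|g^0-\nabla f(x^0)\|^2\le\varepsilon/128$. As in DASHA-PP, $g^0$ comes from one initial uncompressed message per node, which is not counted among the rounds. This message is the exact local gradient or, in the stochastic setting, an average of $\lceil128\sigma^2/(n\varepsilon)\rceil$ stochastic gradients.

**Why prediction helps.** Let $R=\|x-y\|$. A plain sketch estimates $\nabla f(x)-\nabla f(y)$ with variance $\frac{\tau}{sn^2}\|G\|^2$. A good prediction reduces $\|G\|^2$ to about $\frac\tau s\Gamma^2R^2$. The error is then about $\frac{\tau\Gamma R}{sn}$, which decays as $1/s$ instead of $1/\sqrt s$. An increment of length $R$ therefore costs about $\tau\Gamma R/(n\sqrt\varepsilon)$ rounds, and the whole path has length $O(\Delta/\sqrt\varepsilon)$.

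There are three difficulties.

1. A predictor spreads the compression error of one node to all the others. The column constraint in $\mathcal P_j$ makes this feedback a contraction.
2. The predictor is wrong at the start. The correction step keeps the estimate unbiased for every $P$.
3. The server never sees $G$, and the sequence of matrices $G$ depends on its earlier mistakes. Two independent estimates give an unbiased gradient of $\|(I-P)G\|^2$, whose second moment is controlled by this same loss.

Several ingredients are known. The normalized step comes from SPIDER. The dyadic choice of $t'$ is the tree estimator of Asi et al. (2021) and Arora et al. (2022), which is related to nested variance reduction (Zhou et al., 2018). With $P=I$, the prediction loop is a batched form of the shift update of DIANA (Mishchenko et al., 2019). Repeated Monte Carlo estimation of a residual is used in function approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019). The update of $P$ is a least-mean-squares rule, and we analyze it with the potential used by Cesa-Bianchi et al. (1996).

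## 6 Theorems

**Theorem 1.** *Consider any of the three settings, under its assumptions and Assumptions 6 and 7. Let $(k,\Gamma)$ be admissible, and define*
$$\Lambda_*:=\min\Big\{\Lambda_0,\ \ L+\frac{\tau\Gamma}n+\frac{\sqrt{\omega+1}\,L_\sigma}{p\sqrt{nB}}+\tau\Big(\frac{k\mathcal L^2\varepsilon}{n\Delta}\Big)^{1/3}\Big\}.\tag{3}$$
*For every $\Lambda\in[\Lambda_*,\Lambda_0]$, CROSS-PP returns an $\varepsilon$-solution after*
$$T=O\Big(\frac\Delta\varepsilon\Big[\Lambda\log^2\frac{2\Lambda_0}\Lambda+\frac{L_\sigma\sqrt N}{npB}\Big]\Big)\tag{4}$$
*rounds, where the hidden constant is absolute. After the initialization, each node evaluates at most $2pBT$ gradients in expectation. If the server knows $A$, a different initialization of the matrices $P_j$ removes the last summand of (3).*

The function $z^{-1}\log^2(2z)$ is bounded on $z\ge1$. Hence the first term in the bracket of (4) is always $O(\Lambda_0)$.

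### 6.1 Gradient Setting

**Corollary 1.** *In the gradient setting, with $\Lambda=\Lambda_*$, the number of rounds is bounded both by (1) and by*
$$O\Big(\log^2(2n)\Big(\frac\Delta\varepsilon\Big[L+\frac{(\omega+1)\Gamma}{pn}\Big]+\tau\Big(\frac kn\Big)^{1/3}\Big(\frac{\widehat L\Delta}\varepsilon\Big)^{2/3}\Big)\Big).\tag{5}$$

For overlapping data, $\widehat L/\sqrt n$ becomes $\sqrt\kappa L_\mu/n$. For label shift, it becomes $\sqrt kL_c/n$. With Rand$K$ and $K\le d\Gamma/(pnL)$, the leading term of the communication complexity $KT$ is
$$O\Big(\frac{d\,\Gamma\Delta}{p\,n\,\varepsilon}\log^2(2n)\Big),\qquad\text{compared with}\qquad O\Big(\frac{d\,\widehat L\Delta}{p\sqrt n\,\varepsilon}\Big)\ \text{ for DASHA-PP.}$$

The last term of (5) is the cost of learning. It equals $(k\tau)^{1/3}T_0^{2/3}$, where $T_0=\tau\widehat L\Delta/(\sqrt n\varepsilon)$ is the second term of (1). It is therefore smaller than $T_0$ once $T_0>k\tau$. It is also at most
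$$\max\Big\{\frac{\tau\Gamma\Delta}{n\varepsilon},\ \frac{\tau kn\widehat L^2}{\Gamma^2}\Big\},$$
so it can be replaced by an additive term that does not depend on $\varepsilon$.

**Corollary 2.** *In the gradient setting, let $J=\lfloor\log_2(\Lambda_0/L)\rfloor$. There is a method that uses only $L,\widehat L,\Delta,\varepsilon,\omega,p,n$ and returns an $\varepsilon$-solution. For all admissible pairs simultaneously, its expected number of rounds satisfies the bounds of Corollary 1, up to an additive $O\big(\tau J\log(2+J\widehat L\Delta/\varepsilon)\big)$.*

We now turn to the lower bound. Let $x^0=0$, and give $\nabla f(0)$ to the server. We call a method *zero-respecting* if it obeys three rules.

- Nodes evaluate gradients only at points sent by the server.
- Every vector that the server sends or outputs is supported on the union of the supports of the vectors it has received.
- In each round, a participating node compresses at most one vector. That vector is supported on the union of the supports of the vectors the node has received and the gradients it has computed.

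DASHA-PP and CROSS-PP are both zero-respecting.

**Theorem 2.** *Let $L\le\Gamma\le nL$ and $\varepsilon\le L\Delta/15000$, and let Assumption 7 hold. Suppose that each compressor keeps any given coordinate with probability $1/(\omega+1)$, independently of its input, and zeroes the coordinates it does not keep, as Rand$K$ does. In every dimension $d\ge L\Delta/\varepsilon$, there is a problem satisfying Assumptions 1–3, with $(1,\Gamma)$ admissible, on which every zero-respecting method needs*
$$\Omega\Big(\frac\Delta\varepsilon\Big[L+\frac{(\omega+1)\Gamma}{pn}\Big]\Big)$$
*rounds to find an $\varepsilon$-solution. This holds even if the method knows $A$.*

### 6.2 Finite-Sum and Stochastic Settings

Suppose that $N\ge nB$, as in (2), and that $\omega\ge1$ or $p\le1/2$. Since $1-p_{\rm aa}/p\ge1-p$, the quantity $\Lambda_0$ is then at most a constant times the bracket in (2). Thus (4) is never worse than (2).

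The last term of (2) has no counterpart in (4). When $p\le1/2$, that term restricts DASHA-PP to $B=O(L_\sigma^2/\widehat L^2)$ if its bound is to give the optimal oracle complexity. In the stochastic setting, this means order $\varepsilon^{-3/2}$ rounds. Tyurin and Richtárik explain the restriction by a mean estimation problem with a single round. Algorithm 2 avoids it by accumulating samples over several rounds and reducing the variance between nodes separately.

**Corollary 3.** *Let $\bar\Lambda=(L+\tau\Gamma/n)\log^2(2n)$ and $B=\lceil L_\sigma\sqrt N/(np\bar\Lambda)\rceil$. Suppose that $N$ and $1/\varepsilon$ are large enough in terms of $L,\widehat L,L_\sigma,\Gamma,k,\Delta,n,\omega,p$. Then CROSS-PP with $\Lambda=\Lambda_*$ needs $O(\bar\Lambda\Delta/\varepsilon)$ rounds. The expected number of gradient evaluations per node is*
$$O\Big(m+\frac{L_{\max}\Delta\sqrt m}{\sqrt n\,\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{\sigma^2}{n\varepsilon}+\frac{L_\sigma\Delta\sigma}{n\,\varepsilon^{3/2}}\Big)$$
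*in the finite-sum and stochastic settings, respectively.*

Summed over the nodes, these are the single-machine rates that are optimal under mean-squared smoothness (Fang et al., 2018; Arjevani et al., 2019).

## Appendix A. Auxiliary Facts

### A.1 Sampling Lemmas

For a matrix $D$ with $n$ columns, let $\mathrm{col}(D):=\max_i\|De_i\|^2$. The first lemma is a matrix version of the sampling lemma of Tyurin and Richtárik (2023b).

**Lemma 1.** *Fix $W$ and $D$, and let $M=\mathrm{Sketch}_s(W)$. Then $\mathrm EM=W$ and*
$$\mathrm E\|D(M-W)\|^2\le\frac\tau s\,\mathrm{col}(D)\,\|W\|^2.$$

*Proof.* The sketch is an average of $s$ independent one-round sketches, so it suffices to take $s=1$. Its rows satisfy $\mathrm Em_i=w_i$ and $\mathrm E\|m_i\|^2\le\tau\|w_i\|^2$. For $i\ne l$, we have $\mathrm E\langle m_i,m_l\rangle=\frac{p_{\rm aa}}{p^2}\langle w_i,w_l\rangle$. Therefore
$$\mathrm E\|DM\|^2=\sum_{i,l}\langle De_i,De_l\rangle\,\mathrm E\langle m_i,m_l\rangle\le\Big(\tau-\frac{p_{\rm aa}}{p^2}\Big)\sum_i\|De_i\|^2\|w_i\|^2+\frac{p_{\rm aa}}{p^2}\|DW\|^2.$$
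Subtract $\|DW\|^2$ and use $0\le p_{\rm aa}\le p^2$. ∎

**Lemma 2.** *In Algorithm 2, let $\|x-y\|\le R$ and $\Xi:=V-G(x,y)$. The rows of $\Xi$ are centered and uncorrelated, and*
$$\mathrm E\|\Xi\|^2\le\frac{nL_\sigma^2R^2}B\min\Big\{1,\frac1{pu}\Big\}.\tag{6}$$
*In particular, $\mathrm E\|V\|^2\le n\mathcal L^2R^2$. For $u\ge1$, we also have*
$$\mathrm E\|\Xi\|^2\le\frac{4n\sigma^2}{Bpu}\quad\text{(stochastic)},\qquad\mathrm E\|\Xi\|^2\le\frac{nL_\sigma^2R^2}{Bpu}\,e^{1-puB/(2m)}\quad\text{(finite-sum)}.\tag{7}$$

*Proof.* Let $\nu_i\sim\mathrm{Bin}(u,p)$ be the number of sampling rounds that node $i$ attends. Given all the $\nu_i$, the rows of $\Xi$ are independent and centered.

The variance of a one-sample gradient difference is at most $L_\sigma^2R^2$. In the stochastic setting, it is also at most $4\sigma^2$. Averaging divides this variance by at least $(\nu_i+1)B$. In the finite-sum setting, the row vanishes once $(\nu_i+1)B\ge m$.

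Let $\nu'\sim\mathrm{Bin}(u+1,p)$. The identity $\binom uz\frac1{z+1}=\binom{u+1}{z+1}\frac1{u+1}$ gives, for every function $h\ge0$,
$$\mathrm E\,\frac{h(\nu_i+1)}{\nu_i+1}\le\frac{\mathrm E\,h(\nu')}{p(u+1)}.$$
Taking $h=1$, and also using $\nu_i+1\ge1$, proves (6) and the stochastic bound.

For the finite-sum bound, take $h(z)=e^{1-zB/m}$, which is at least $1$ when $zB<m$. Since $1-e^{-B/m}\ge B/(2m)$,
$$\mathrm Eh(\nu')=e\big(1-p(1-e^{-B/m})\big)^{u+1}\le e^{1-puB/(2m)}.\qquad∎$$

### A.2 Facts About the Factorization Constant

*Proof of Proposition 1.* Write $G=G(x,y)$.

(a) We have $\|G\|^2\le n\widehat L^2\|x-y\|^2$, which is the case $k=0$. For any admissible pair, each row of $G$ has norm at most $\|H\|+\|G-AH\|$. Hence $L_i\le\Gamma$ for all $i$.

(b) Let $A$ be the column of ones and $H=\bar G$.

(c) Let the rows of $A$ be the mixture weights. They lie in the simplex, so their norms are at most $1$. Let the rows of $H$ be $\nabla F_l(x)-\nabla F_l(y)$.

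(d) Let $q_i=d\mathcal D_i/d\mu$. Then $0\le q_i\le n$ and $\mathrm E_\mu q_i=1$, so $\kappa=\max_i\mathrm E_\mu q_i^2\le n$. Choose an orthonormal basis $\phi_1,\dots,\phi_k$ of the span of the $q_i$ in $L^2(\mu)$, where $k\le n$. Define
$$A_{il}=\kappa^{-1/2}\,\mathrm E_\mu[q_i\phi_l],\qquad h_l=\kappa^{1/2}\,\mathrm E_\mu\big[\phi_l(\xi)\big(\nabla\varphi(x;\xi)-\nabla\varphi(y;\xi)\big)\big],$$
and let $H$ have rows $h_l$. The rows of $A$ have norm at most $1$. Expanding $q_i$ in the basis gives $AH=G$. Bessel's inequality, applied to each coordinate, gives $\|H\|^2\le\kappa L_\mu^2\|x-y\|^2$. If $k<n$, pad with zeros. ∎

**Lemma 3.** *Let $(k,\Gamma)$ be admissible with matrix $A$, and let $\lambda\ge1$. Put $\Sigma=AA^\top$ and $P^*=\Sigma(\Sigma+\lambda I)^{-1}$. Then, for all $x,y$,*
$$\mathrm{col}(P^*)\le\frac1{4\lambda},\qquad\|P^*\|^2\le k,\qquad\|(I-P^*)G(x,y)\|^2\le\lambda\Gamma^2\|x-y\|^2.$$

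*Proof.* We use $(z+\lambda)^2\ge4z\lambda$ for $z\ge0$. It gives $(P^*)^2\preceq\Sigma/(4\lambda)$, and the first claim follows from $\Sigma_{ii}\le1$. The second claim holds because $P^*$ has rank at most $k$ and eigenvalues in $[0,1]$.

The nonzero squared singular values of $(I-P^*)A$ have the form $\lambda^2z/(z+\lambda)^2\le\lambda/4$, where $z$ is an eigenvalue of $\Sigma$. Also, $I-P^*$ has operator norm at most $1$. For the minimizing $H$ in Definition 1,
$$\|(I-P^*)G\|\le\tfrac12\sqrt\lambda\,\|H\|+\|G-AH\|\le\sqrt\lambda\,\Gamma\|x-y\|.\qquad∎$$

## Appendix B. Proofs of Theorems

### B.1 Standard Lemma in the Nonconvex Setting

Let $\theta^t:=g^t-\nabla f(x^t)$.

**Lemma 4.** *If $\frac1S\sum_{t=0}^{S-1}\mathrm E\|\theta^t\|^2\le\varepsilon/64$, then $\widehat x$ is an $\varepsilon$-solution.*

*Proof.* Define $x^S$ by one more step, and let $\Theta^2=\frac1S\sum_t\|\theta^t\|^2$. By smoothness,
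$$f(x^{t+1})\le f(x^t)-r\|g^t\|+r\|\theta^t\|+Lr^2/2.$$
Summing over $t$ gives, on every run,
$$a:=\frac1S\sum_t\|g^t\|\le\frac\Delta{rS}+\frac{Lr}2+\Theta\le\frac{\sqrt\varepsilon}4+\Theta.$$
Each of the $S/2$ selected iterates has $\|g^t\|\le2a$. The mean of $\|\theta^t\|^2$ over these iterates is at most $2\Theta^2$. Given the run, the root mean square of $\|\nabla f(\widehat x)\|$ is thus at most $2a+\sqrt2\,\Theta\le\sqrt\varepsilon/2+4\Theta$. By Minkowski's inequality,
$$\big(\mathrm E\|\nabla f(\widehat x)\|^2\big)^{1/2}\le\sqrt\varepsilon/2+4(\mathrm E\Theta^2)^{1/2}\le\sqrt\varepsilon.\qquad∎$$

### B.2 Generic Lemma

**Lemma 5.** *Consider one call of Algorithm 2 with fixed inputs and $\|x-y\|\le R$. If $b\ge1$, assume that $\frac\tau s\mathrm{col}(P)\le\frac14$. Write $G=G(x,y)$, and let $\Psi:=\mathrm E\|V-C\|^2$ for the final value of $C$. Then $\mathrm EZ=G$, and for every fixed $D$,*
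$$\Psi\le\tfrac43\,\mathrm E\|(I-P)V\|^2+4^{-b}\,n\mathcal L^2R^2,\tag{8}$$
$$\mathrm E\|D(Z-G)\|^2\le\mathrm{col}(D)\Big(\mathrm E\|\Xi\|^2+\frac\tau{s'}\Psi\Big).\tag{9}$$

*Proof.* The matrix $V$ is independent of the participation and compression in the sketches. In one prediction step, let $W=V-C$ and $M=\mathrm{Sketch}_s(W)$. The new residual is
$$V-P(C+M)=(I-P)V-P(M-W).$$
By Lemma 1, its conditional second moment given $V$ and $C$ is at most $\|(I-P)V\|^2+\frac14\|W\|^2$. Iterating from $W=V$ and applying Lemma 2 gives (8).

In the correction step, $Z-G=\Xi+(M-W)$, where now $M=\mathrm{Sketch}_{s'}(W)$. The first summand is centered. The second is centered given $V$ and $C$. Since the rows $\Xi_i$ are uncorrelated,
$$\mathrm E\|D\Xi\|^2=\sum_i\|De_i\|^2\,\mathrm E\|\Xi_i\|^2\le\mathrm{col}(D)\,\mathrm E\|\Xi\|^2.\tag{10}$$
Adding the bound of Lemma 1 proves (9). ∎

At level $j$, the two points are at distance at most $R_j:=2^jr=\tau r/\lambda_j$. Since $\tau\mathcal L\le\sqrt n\Lambda_0$ and $\Lambda^2r^2=\varepsilon/16$,
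$$n\mathcal L^2R_j^2\le\frac{\rho^2n^2\varepsilon}{16\lambda_j^2}.\tag{11}$$
The condition on $P$ in Lemma 5 holds on middle levels because $P_j\in\mathcal P_j$, and on high levels because $s\ge4\tau$.

### B.3 Learning the Predictor

There are $Q_j=S/2^{j+1}$ steps of level $j$. Let $\Psi_j$ be the average, over these steps, of the unconditional expectation of $\|V-C\|^2$ for the final $C$ in the call that produces $Z$.

**Lemma 6.** *Under the conditions of Theorem 1, every middle level satisfies*
$$\Psi_j\le11U,\qquad\text{where }U:=\frac{n^2\Lambda^2r^2}{\lambda_j}=\frac{n^2\varepsilon}{16\lambda_j}.$$

*Proof.* We drop the index $j$ from $\lambda_j$, $R_j$, $Q_j$ and $P_j$. A middle level exists only if $\Lambda<\Lambda_0$. In that case $\Lambda$ is at least the sum in (3), and hence at least each of its summands.

*Step 1: bounds in terms of $U$.* We use $R=\tau r/\lambda$, inequality (6) with $u\ge2^j$, and (11):
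$$\lambda\Gamma^2R^2=\frac{n^2r^2}\lambda\Big(\frac{\tau\Gamma}n\Big)^2\le U,\qquad\mathrm E\|\Xi\|^2\le\frac{n^2r^2}\lambda\cdot\frac{\tau L_\sigma^2}{npB}\le U,\qquad4^{-\ell}n\mathcal L^2R^2\le U.$$
In the gradient setting, the second bound holds because $\Xi=0$. Let $P^*\in\mathcal P_j$ be the matrix from Lemma 3. The first bound gives $\|(I-P^*)G\|^2\le U$ at every step of this level.

*Step 2: second moments.* Fix a step of level $j$, and condition on everything before its first call. Then $P$ and $G$ are fixed. Put $\mathcal R:=\|(I-P)G\|^2$.

Since $\lambda\ge1$, the columns of $P$ have norm at most $1/2$, so $\mathrm{col}(I-P)\le9/4$. By (10), $\mathrm E\|(I-P)V\|^2\le\mathcal R+\frac94U$. Inequality (8) now gives
$$\Psi\le\tfrac43\mathcal R+4U.\tag{12}$$
Let $Y:=(I-P)Z$. Then $\mathrm EY=(I-P)G$. By (9), (12) and $\tau/s'\le\lambda/9$,
$$\mathrm E\|Y\|^2\le\mathcal R+\tfrac94U+\tfrac\lambda4\big(\tfrac43\mathcal R+4U\big)\le2\lambda(\mathcal R+2U).$$
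For the second call, Lemmas 1 and 2 give $\mathrm EX=G$ and
$$\mathrm E\|X\|^2\le(1+\lambda)\,n\mathcal L^2R^2\le2n\mathcal L^2\tau^2r^2/\lambda.$$
The two calls use different rounds and different samples, and the second does not use the output of the first. Thus $X$ and $Y$ are conditionally independent, and
$$\mathrm E[YX^\top]=(I-P)GG^\top,\qquad\mathrm E\|YX^\top\|^2\le\mathrm E\|Y\|^2\,\mathrm E\|X\|^2\le\frac{\mathcal R+2U}{2\eta}.$$

*Step 3: the potential.* Since $(P-P^*)G=(I-P^*)G-(I-P)G$,
$$2\big\langle P-P^*,(I-P)GG^\top\big\rangle=2\big\langle(I-P^*)G,(I-P)G\big\rangle-2\mathcal R\le U-\mathcal R.$$
Projection onto $\mathcal P_j$ does not increase the distance to $P^*$. The updated matrix $P^+$ therefore satisfies
$$\mathrm E\|P^+-P^*\|^2\le\|P-P^*\|^2+\eta(U-\mathcal R)+\frac\eta2(\mathcal R+2U)=\|P-P^*\|^2-\frac\eta2\mathcal R+2\eta U.$$
Take full expectations and sum over the $Q$ steps of this level. The initial matrix is $0$ and $\|P^*\|^2\le k$. Hence the average of $\mathrm E\mathcal R$ is at most $4U+2k/(\eta Q)$.

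Finally, $Q=\lambda S/(2\tau)$ and $S\ge32\Lambda\Delta/\varepsilon$, so
$$\frac{2k}{\eta Q}=U\cdot\frac{32k\mathcal L^2\tau^3}{n\Lambda^2S}\le U\cdot\frac{k\mathcal L^2\tau^3\varepsilon}{n\Delta\Lambda^3}\le U,$$
by the last summand of (3). The average of $\mathrm E\mathcal R$ is thus at most $5U$, and (12) gives $\Psi_j\le11U$.

If $A$ is known, start from $P^*$. The term $2k/(\eta Q)$ is then absent, and it was the only place where the last summand of (3) was used. ∎

### B.4 Proof of Theorem 1

**Decomposition of the error.** For $t\ge1$, let $\zeta^t:=\bar Z-\bar G$ be the error of the call that produces $g^t$. By Lemma 5, it is centered given the past. Moreover, $\theta^t=\theta^{t'}+\zeta^t$.

Passing from $t$ to $t'$ deletes the lowest nonzero binary digit. If $q$ has level $j$, then $\zeta^q$ occurs in the expansion of $\theta^t$ exactly when $q\le t<q+2^j$. All terms of the expansion, including $\theta^0$, are orthogonal in $L^2$.

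Let $\Phi_j$ be the average of $\mathrm E\|\Xi\|^2$ over the calls of level $j$ that produce $Z$. Apply (9) with $D=\frac1n(1,\dots,1)$, and note that $2^jQ_j/S=1/2$. We obtain
$$\frac1S\sum_{t=0}^{S-1}\mathrm E\|\theta^t\|^2\le\frac\varepsilon{128}+\frac12\sum_j\Big(\frac{\Phi_j}{n^2}+\frac{\tau\Psi_j}{s_j'n^2}\Big).\tag{13}$$

**Sampling error.** We have $L_\sigma^2R_j^2=\alpha_j^2N\varepsilon$. There are three cases.

- If $\alpha_j\le1$, then (6) gives $\Phi_j/n^2\le\frac\varepsilon c\alpha_j^{1/2}$.
- If $\alpha_j>1$ in the stochastic setting, then (7) gives $\Phi_j/n^2\le\frac{4\varepsilon}c\alpha_j^{-1/2}$.
- If $\alpha_j>1$ in the finite-sum setting, then (7) gives $\Phi_j/n^2\le\frac\varepsilon c\alpha_j^{3/2}e^{1-c\sqrt{\alpha_j}/2}\le\frac\varepsilon c\alpha_j^{-1/2}$.

The numbers $\alpha_j$ double from one level to the next, so
$$\sum_j\min\{\alpha_j^{1/2},\alpha_j^{-1/2}\}\le\frac2{1-2^{-1/2}}<7.\tag{14}$$
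Hence $\sum_j\Phi_j/n^2\le28\varepsilon/c$. In the gradient setting, this sum is zero.

**Transmission error.** We bound $\tau\Psi_j/(s_j'n^2)$ for each type of level.

- On a low level, (8) and (11) give the bound $\frac\varepsilon{16c}\cdot\frac\rho{\sqrt{\lambda_j}}$. The numbers $\rho/\sqrt{\lambda_j}$ are at most $1$ and form a geometric sequence with ratio $\sqrt2$. The total is at most $\varepsilon/(4c)$.
- On a middle level, Lemma 6 gives $\frac{11\varepsilon}{16c\ell}$. The total is at most $11\varepsilon/(8c)$.
- On a high level, $P=I$ and $4^{-b}\le\lambda_j^4/\rho^2$. Thus (8) and (11) give $\frac{\varepsilon\lambda_j^2}{16c}$. The total is at most $\varepsilon/(12c)$.

The three totals add up to less than $2\varepsilon/c$. The right side of (13) is therefore at most $\varepsilon/128+15\varepsilon/c\le\varepsilon/64$. By Lemma 4, the output is an $\varepsilon$-solution.

**Number of rounds.** A step of level $j$ takes $u_j+b_js_j+s_j'$ rounds, plus $2^j$ on a middle level. There are at most $S2^{-j}$ such steps. Per unit of $S$, the sketches cost
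$$\sum_{\rm low}\Big(\frac{c\rho}{\sqrt{\lambda_j}}+2^{-j}\Big)+\sum_{\rm middle}(\ell+c\ell+1)+\sum_{\rm high}\lambda_j(5b_j+c+1)=O(1)+O(\ell^2)+O(\ell).$$
By (14), the sampling phases take at most
$$S(2+2\ell)+\frac{7cN}{npB}\cdot\frac{L_\sigma Sr}{\sqrt{N\varepsilon}}$$
rounds. Substituting $S\le64\Lambda\Delta/\varepsilon$ and $Sr\le16\Delta/\sqrt\varepsilon$ proves (4). This count is deterministic and holds for every $\Lambda\in[L,\Lambda_0]$.

In each round, a node participates with probability $p$ and then evaluates at most $2B$ gradients. This gives the bound $2pBT$. ∎

### B.5 Proofs of the Corollaries

*Proof of Corollary 1.* Bound (1) follows from the remark after Theorem 1. Since $\Gamma\ge\widehat L$, we have $\Lambda_*\ge L+\tau\widehat L/n\ge\Lambda_0/\sqrt n$. The logarithm in (4) is therefore $O(\log(2n))$, and substituting (3) gives (5). ∎

*Proof of Corollary 2.* For $i=J,J-1,\dots,0$, run CROSS-PP from $x^0$, with $g^0=\nabla f(x^0)$, parameter $\Lambda=2^{-i}\Lambda_0$ and accuracy $\varepsilon'=\varepsilon/128$. Call the output $\widehat x_i$. If $i=0$, return it.

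If $i\ge1$, test the output. Run Algorithm 2 for $(\widehat x_i,x^0)$ with $P=I$ and $s=s'=\lceil4\tau\rceil$, and put $\widetilde g=g^0+\bar Z$. Since $\|\widehat x_i-x^0\|\le16\Delta/\sqrt{\varepsilon'}$, Lemma 5 shows that $b=O(\log(2+J\widehat L\Delta/\varepsilon))$ makes the conditional mean squared error of $\widetilde g$ at most $\varepsilon/(128J)$. Return $\widehat x_i$ if $\|\widetilde g\|\le\sqrt\varepsilon/2$, and continue otherwise. The tests account for the additive term in the statement.

For a point accepted by a test, the squared gradient norm is at most $\varepsilon/2$ plus twice the squared error of that test. Summing the errors of all tests and adding the contribution of the untested run, the returned point satisfies
$$\mathrm E\|\nabla f(\widehat x)\|^2\le\varepsilon/2+\varepsilon/64+\varepsilon/128\le\varepsilon.$$

Fix an admissible pair. Let $i_*$ be the largest $i$ with $2^{-i}\Lambda_0\ge\Lambda_*$. Then $i_*\le J$ and $2^{-i_*}\Lambda_0<2\Lambda_*$. Replacing $\varepsilon$ by $\varepsilon'$ can only decrease (3), so Theorem 1 applies to every run with $i\le i_*$.

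Such a run is rejected only if $\|\nabla f(\widehat x_i)\|$ or the test error exceeds $\sqrt\varepsilon/4$. By Markov's inequality, this has conditional probability at most $1/4$. Run $i$ costs $O(2^{-i}(i+1)^2\Lambda_0\Delta/\varepsilon)$ rounds, and
$$\sum_{i\ge i_*}2^{-i}(i+1)^2+\sum_{i<i_*}4^{-(i_*-i)}2^{-i}(i+1)^2=O\big(2^{-i_*}(i_*+1)^2\big).$$
The expected cost of the runs is thus bounded by (4) with $\Lambda=\Lambda_*$. ∎

*Proof of Corollary 3.* The batch size grows like $\sqrt N$. For large $N$, we therefore have
$$\mathcal L\le2\widehat L,\qquad B\le\frac{2L_\sigma\sqrt N}{np\bar\Lambda},$$
and $B\le m$ in the finite-sum setting. The third summand of (3) is at most $L$ for large $N$, and the fourth is at most $L$ for small $\varepsilon$.

It follows that $\Lambda_*\le3(L+\tau\Gamma/n)$ and $\Lambda_0/\Lambda_*\le2\sqrt n$. Both terms in the bracket of (4) are then $O(\bar\Lambda)$, so $2pBT=O(L_\sigma\sqrt N\Delta/(n\varepsilon))$. The initialization adds $O(N/n)$ evaluations per node. ∎

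### B.6 Proof of Theorem 2

Let $\mathrm{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\mathrm{prog}(0)=0$. We use the function of Carmon et al. (2020), with the constants of Arjevani et al. (2019, Lemma 2), and the probabilistic zero-chain argument of the latter paper. For every integer $D\ge1$, there is a $152$-smooth function $F:\mathbb R^D\to\mathbb R$ such that
$$F(0)-\inf F\le12D,\qquad\mathrm{prog}(\nabla F(x))\le\mathrm{prog}(x)+1,\qquad\|\nabla F(x)\|>1\ \text{ if }x_D=0.$$

Put $\beta=304\sqrt\varepsilon/L$ and $D=\lfloor L\Delta/(7296\varepsilon)\rfloor\ge2$. Define $f(x)=2\sqrt\varepsilon\,\beta F(x/\beta)$ as a function of the first $D$ coordinates. It satisfies Assumptions 1 and 2, and $\|\nabla f(x)\|^2>4\varepsilon$ whenever $x_D=0$.

Let $n'=\lceil nL/\Gamma\rceil$, so that $1\le n'\le\min\{n,\,2nL/\Gamma\}$. Set $f_i=(n/n')f$ for $i\le n'$, and $f_i=0$ otherwise. Let $A$ be the indicator column of the first $n'$ nodes. Since $nL/n'\le\Gamma$, the pair $(1,\Gamma)$ is admissible.

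Let $\pi_t$ be the largest value of $\mathrm{prog}$ among the vectors that the server has received after $t$ rounds. Initially, $\pi_0=1$. Up to and including round $t+1$, every vector sent by the server has $\mathrm{prog}\le\pi_t$. Every computed gradient therefore has $\mathrm{prog}\le\pi_t+1$, and only the first $n'$ nodes can hold a vector with a nonzero coordinate $\pi_t+1$.

Consequently, $\pi_{t+1}\le\pi_t+1$. An increase requires one of these $n'$ nodes to participate and its compressor to keep that coordinate. By a union bound, this has conditional probability at most $q:=\min\{1,n'/\tau\}$. Hence $\mathrm E[\pi_T-1]\le qT$.

If $T\le(D-1)/(2q)$, Markov's inequality gives $\pi_T<D$ with probability at least $1/2$. On this event, coordinate $D$ of the output is zero. Thus $\mathrm E\|\nabla f(\widehat x)\|^2\ge2\varepsilon$, and the output is not an $\varepsilon$-solution. Finally,
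$$\frac{D-1}{2q}\ge\frac{D-1}4\Big(1+\frac{\tau\Gamma}{2nL}\Big)=\Omega\Big(\frac\Delta\varepsilon\Big[L+\frac{\tau\Gamma}n\Big]\Big).\qquad∎$$
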